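# Extrapolation Error of the Nearest Feature Line Classifier for Convex Classes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nearest Feature Line (NFL) classifier can fail when the lines of one class extend into another. This effect is widely believed to disappear in high dimension. We prove that it does for $m$ equally likely classes that are uniform on non-overlapping translates of an arbitrary convex body in $\mathbb R^d$. A random feature line then meets another class with probability at most $8(\ln^2m+2)/(d+1)$. The error probability of NFL, in the limit of a large training sample, is at most $C\ln^4 m/d$ for an absolute constant $C$. Cubes give a lower bound of order $\min\{1,\ln m/d\}$ for both quantities, so the order $1/d$ is exact for fixed $m$. For overlapping translates we bound the limiting error in terms of the Bayes error. We also show that the belief is false in general. For two translates of a suitable log-concave density, the Bayes error is $1/(2d)$ while the limiting error of NFL is at least $1/2-o(1)$.

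**Keywords:** pattern classification, nearest feature line, extrapolation inaccuracy, high dimension, Brunn–Minkowski inequality

## 1 Introduction

The NFL classifier of Li and Lu [1] represents a class by all lines through two of its training points. These lines are unbounded and may pass through other classes. The resulting errors, known as extrapolation inaccuracy, have led to many modified classifiers [2], [3], [4]. Yet the unmodified rule performs well on high-dimensional data such as face images [1], [5].

Du and Chen [3] proposed an explanation. They considered two cubes in $\mathbb R^d$, one shifted along an axis by $g>1$ times the side length. They showed that a random feature line of one cube meets the other with probability at most $g^{1-d}$, and concluded that extrapolation is negligible when $d$ is large.

This leaves three questions open. The first is what happens for other shapes, and for classes that touch or overlap. The second is what happens when there are many classes, as in face recognition. The third is whether rare trespassing implies rare misclassification. A large sample produces many trespassing lines, and these compete with the correct lines for every query.

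We address all three questions for equally likely classes that are uniform on translates of a common convex body. The body needs no symmetry, smoothness or normalization. The dependence on the number of classes is much better than a comparison of pairs suggests. Such a comparison gives a bound of order $m/d$, and a single class can really suffer that much: every feature line of a cube with $2d$ face neighbors trespasses. We show that the average over the classes grows only with a power of $\ln m$.

The main idea is that extending a line is no more harmful than moving the class centers slightly closer together. The overlap created by such a contraction is controlled by the Brunn–Minkowski inequality.

Write $R$ for the limiting error of NFL as the sample size tends to infinity, and $R^*$ for the Bayes error. The contributions are as follows.

- For non-overlapping translates, the trespassing probability is at most $8(\ln^2 m+2)/(d+1)$ (Theorem 1), and $R\le C\ln^4m/d$ (Theorem 2).
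- For arbitrary translates, $R\le CR^*\ln^2(m/R^*)+C\ln^4(md)/d$ (Theorem 3).
- For suitably placed cubes, the trespassing probability and $R$ are at least $c\min\{1,\ln m/d\}$ (Theorem 4). The upper and lower bounds differ by powers of $\ln m$, and we do not close this gap.
- High dimension does not rescue NFL if the convex classes have different shapes (Proposition 5), or if the uniform density is replaced by a general log-concave one (Theorem 5).

## 2 Background

### 2.1 The Classifier and the Model

Let $d,m\ge2$ and $\ell=\ln m$. We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for volume. The letters $C,c$ denote positive absolute constants unless stated otherwise.

The $m$ classes have prior probability $1/m$ and densities $f_1,\dots,f_m$. Given $n$ independent labeled samples, NFL assigns a query to the class that owns the nearest line through two samples of that class. Let $R_n$ be its probability of error on an independent query.

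In the *convex model*, $f_j$ is uniform on $K_j=K+v_j$, where $K$ is a convex body. By scaling we take $|K|=1$. With $U=\bigcup_jK_j$, the Bayes error is $R^*=1-|U|/m$. The classes are *non-overlapping* if their interiors are disjoint. In that case the *trespassing probability* $P_{\rm tr}$ is defined as follows. Choose a class $J$ uniformly and two independent uniform points of $K_J$. Then $P_{\rm tr}$ is the probability that the line through them meets some $K_j$ with $j\ne J$.

### 2.2 Earlier Results

The closest result is the two-cube estimate of [3]. Zhou, Li and Chan [5] argue that NFL compares favorably with the nearest neighbor rule in high dimension. The methods of [2], [3], [4] avoid extrapolation by selecting or shortening the lines. We know of no earlier bound on the error of NFL that holds for all convex class shapes.

For the nearest neighbor rule, Cover and Hart [6] proved that the limiting error is at most $2R^*$. Belkin, Hsu and Mitra [7] showed that the limiting error of simplicial interpolation improves with the dimension. Those rules are local. NFL is not, since distant samples affect its decision at every sample size.

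In convex geometry, the cloud problem [8] asks how many translates are needed to block all rays leaving one given body. Theorem 1 is an averaged statement about a whole packing. It resembles the edge-isoperimetric inequality on the hypercube [9], which is also the source of our lower bound.

### 2.3 Tools

We use three published results.

**Brunn–Minkowski inequality** [10]. For nonempty compact $A,B\subset\mathbb R^d$ and $0\le\gamma\le1$,
$$|\gamma A+(1-\gamma)B|\ge|A|^\gamma|B|^{1-\gamma}.$$

**Borell's lemma** [11]. If $\xi$ is a log-concave random vector and $N$ is a seminorm, then $\mathbb P(N(\xi)>a\,\mathbb EN(\xi))\le Ce^{-ca}$ for all $a>0$.

**Poisson limit** (Silverman and Brown [12]). Let $X_1,X_2,\dots$ be i.i.d. and let $h_k$ be symmetric indicator functions. Suppose that $\binom k2\mathbb Eh_k(X_1,X_2)\to\lambda\in(0,\infty)$ and $k^3\,\mathbb E[h_k(X_1,X_2)h_k(X_1,X_3)]\to0$. Then $\sum_{i<j\le k}h_k(X_i,X_j)$ converges in law to a Poisson variable with mean $\lambda$.

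We also use the standard facts that a log-concave density is bounded, decays exponentially, and is continuous off the boundary of its support.

## 3 The Error of NFL with a Large Sample

Let $X,Y$ be independent with a log-concave density $f$, and parametrize their line by
$$Z_t=Y+t(X-Y).$$
Define the *line intensity*
$$\Lambda_f(x)=2\,\mathbb E\Big[\|x-Y\|\int_0^2r^{d-1}f\big(Y+r(x-Y)\big)\,dr\Big].\tag{1}$$
It is positive and finite at every $x$. For a Borel set $A$,
$$\mathbb E\,\mathrm{length}(\overline{XY}\cap A)=2\,\mathbb E\int_{1/2}^\infty\|X-Y\|\,\mathbf 1_A(Z_t)\,dt=\int_A\Lambda_f(x)\,dx.\tag{2}$$
The first equality uses the symmetry between $X$ and $Y$. The second follows by substituting $x=Z_t$ for $X$, and $r=1/t$.

**Proposition 1.** *Suppose that $f_1,\dots,f_m$ are log-concave, and put $\Lambda_j=\Lambda_{f_j}$. Then $R_n$ converges to*
$$R=\frac1m\sum_{i=1}^m\int f_i(x)\,\frac{\sum_{j\ne i}\Lambda_j(x)}{\sum_j\Lambda_j(x)}\,dx.\tag{3}$$

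*Proof.* Fix a query $x$ and one class density $f$. In this proof constants may depend on $x$, $f$ and $d$. Let $\kappa$ be the volume of the unit ball in $\mathbb R^{d-1}$, and let $H_\varepsilon$ be the event that $\overline{XY}$ passes within $\varepsilon$ of $x$. By symmetry,
$$\mathbb P(H_\varepsilon)=2\,\mathbb P\big(H_\varepsilon,\ \|X-x\|<\|Y-x\|\big).$$

Given $Y=y\neq x$, write $X=y+\rho u$ with $\rho>0$ and $\|u\|=1$. The event on the right says that $\rho<2\langle x-y,u\rangle$ and that $u$ lies in a cap around the direction of $x-y$. The area of this cap is asymptotic to $\kappa(\varepsilon/\|x-y\|)^{d-1}$, and is always at most a constant times this quantity. For $y$ in the interior of the support, the integral
$$\int_0^{2\langle x-y,u\rangle}\rho^{d-1}f(y+\rho u)\,d\rho$$
is continuous in $u$ and at most $C\|x-y\|^d$. Dominated convergence gives
$$\mathbb P(H_\varepsilon)\sim\kappa\,\varepsilon^{d-1}\Lambda_f(x)\qquad(\varepsilon\to0).$$
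The exponential decay of $f$ gives $\int_0^\infty\rho^{d-1}f(y+\rho u)\,d\rho\le C(1+\|y\|)^{d-1}$. Hence
$$\mathbb P(H_\varepsilon\mid Y=y)\le C\varepsilon^{d-1}\big(1+\|x-y\|^{1-d}\big).\tag{4}$$

Now take $k$ samples from $f$. Fix $a>0$, and put $\varepsilon^{d-1}=a/k^2$ and $\rho_k=k^{-1/d}/\ln k$. Let $h_k$ indicate that $H_\varepsilon$ occurs and that both points are farther than $\rho_k$ from $x$. By (4), the second condition changes the mean by $O(\varepsilon^{d-1}\rho_k)$. Also by (4),
$$\mathbb E[h_k(X_1,X_2)h_k(X_1,X_3)]=O\big(\varepsilon^{2d-2}\rho_k^{2-d}\ln(1/\rho_k)\big)=o(k^{-3}).$$
So the Poisson limit applies with mean $a\kappa\Lambda_f(x)/2$. With probability tending to one, no sample lies within $\rho_k$ of $x$. If $D$ is the distance from $x$ to the nearest feature line, then $k^2D^{d-1}$ therefore converges to an exponential variable with rate $\kappa\Lambda_f(x)/2$.

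Given the class sizes, the distances to the $m$ classes are independent. Each size is asymptotic to $n/m$ almost surely. Thus class $j$ wins with limiting probability $\Lambda_j(x)/\sum_i\Lambda_i(x)$. Integrating over the query proves (3). □

## 4 Analyzing Extrapolation in the Convex Model

In this section $X,Y$ are uniform on $K$ and $J$ is uniform on $\{1,\dots,m\}$, all independent. We call $\{Z_t:t\ge1\}$ *the ray*.

### 4.1 Contracting the Class Centers

For every vector $w$ and every $t_0\ge1$,
$$Z_t\in K+w\ \text{ for some }t\in[1,t_0]\quad\Longrightarrow\quad X-w/t_0\in K.\tag{5}$$
Indeed, $X-w/t=\frac1t(Z_t-w)+(1-\frac1t)Y$ belongs to $K$ by convexity, and $X-w/t_0$ lies between this point and $X$.

The conclusion of (5) does not involve $Y$. It says that $X$ lies in the overlap of two classes once the vector between them has been shortened. This allows all classes to be treated together.

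**Proposition 2.** *For arbitrary $v_1,\dots,v_m$ and $0\le u<1$,*
$$\mathbb P\Big(Z_t+v_J\in K_j\text{ for some }j\ne J\text{ and some }1\le t\le\tfrac1{1-u}\Big)\le2R^*+2\ell u.\tag{6}$$

*Proof.* Put $\gamma=1-u$. Let $N(z)$ be the number of indices $j$ with $z\in K+\gamma v_j$, and let $W=\{N\ge1\}$. By (5), the event in (6) implies $N(X+\gamma v_J)\ge2$. The point $X+\gamma v_J$ has density $N/m$, so the probability is at most
$$\frac1m\int N\,\mathbf 1\{N\ge2\}\le\frac2m\int(N-1)_+=2\Big(1-\frac{|W|}m\Big).$$
Since $K$ is convex, $W=\gamma U+(1-\gamma)K$. The Brunn–Minkowski inequality gives
$$|W|\ge|U|^\gamma\ge m^\gamma(1-R^*).$$
Finally, $1-m^{-u}(1-R^*)\le R^*+\ell u$. □

### 4.2 A Single Pair of Classes

Proposition 2 controls the first part of the ray. For the remainder we need an estimate for one pair of classes.

Fix $w\ne0$, and let $\pi$ be the orthogonal projection onto $w^\perp$. Almost surely there is a unique $\Gamma\in(0,1)$ such that $\pi Z_{1/\Gamma}$ lies on the relative boundary of $\pi K$. It is a function of $\pi X$ and $Y$. Put $S=1-\Gamma$.

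**Proposition 3.** *Suppose that $K$ and $K+w/g$ have disjoint interiors, where $g\ge1$. Then:*

*(a) $Z_t\in K+w$ implies $t\le1/\Gamma$.*

*(b) Given $\pi X$ and $Y$, the ray meets $K+w$ with probability at most $(1-g\Gamma)_+\le S$.*

*(c) $\Gamma$ stochastically dominates the law with density $d(d-1)\gamma^{d-2}(1-\gamma)$ on $[0,1]$.*

*Proof.* Part (a) holds because $\pi(K+w)=\pi K$.

If the ray meets $K+w$, then (a) and (5) give $X-\Gamma w\in K$. Given $\pi X$ and $Y$, the point $X$ is uniform on a chord of $K$ parallel to $w$. Write the length of this chord as $b\|w\|$. The hypothesis gives $b\le1/g$. The fraction of the chord on which $X-\Gamma w\in K$ is $(1-\Gamma/b)_+\le(1-g\Gamma)_+$. This proves (b).

The density of $\pi X$ is proportional to the chord length, which is concave on $\pi K$. Condition on $Y$ and on the direction of $\pi X-\pi Y$. In polar coordinates, $\Gamma$ then has density proportional to $\gamma^{d-2}b(\gamma)$, where $b$ is concave and nonnegative on $[0,1]$. Concavity makes $b(\gamma)/(1-\gamma)$ nondecreasing. The likelihood ratio with respect to the law in (c) is therefore nondecreasing, which gives the domination. □

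By (c), $S$ is stochastically dominated by a $\mathrm{Beta}(2,d-1)$ variable. Consequently, for $0<u<1$,
$$\mathbb P(S>u)\le2e^{-du/2},\qquad\mathbb E[S;\,S>u]\le\frac{8\,e^{-(d+1)u/2}}{d+1}.\tag{7}$$
To see this, use the representation of beta variables as uniform order statistics. It bounds the two quantities by $\mathbb P(\mathrm{Bin}(d,u)\le1)$ and $\frac2{d+1}\mathbb P(\mathrm{Bin}(d+1,u)\le2)$, respectively. Then apply Markov's inequality to $2^{-\mathrm{Bin}}$. For $d\ge4$, part (c) also gives
$$\mathbb E[S^4/\Gamma^2]\le d(d-1)\int_0^1\gamma^{d-4}(1-\gamma)^5\,d\gamma\le C/d^4.\tag{8}$$

### 4.3 The Trespassing Probability

**Theorem 1.** *In the convex model with non-overlapping classes,*
$$P_{\rm tr}\le\frac{8(\ln^2m+2)}{d+1}.$$
*If $m=2$ and $K$ and $K+(v_2-v_1)/g$ have disjoint interiors for some $g\ge1$, then*
$$P_{\rm tr}\le2g^{1-d}\Big(1-\frac{d-1}{(d+1)g}\Big).\tag{9}$$
*In particular, $P_{\rm tr}\le4/(d+1)$ for two classes.*

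*Proof.* The segment from $Y$ to $X$ almost surely lies in the interior of $K$. By symmetry, $P_{\rm tr}$ is at most twice the probability that the ray, translated by $v_J$, meets another class.

For two classes, Proposition 3 bounds that probability by
$$d(d-1)\int_0^{1/g}(1-g\gamma)\gamma^{d-2}(1-\gamma)\,d\gamma=g^{1-d}\Big(1-\frac{d-1}{(d+1)g}\Big).$$
This proves (9).

For general $m$, put $u=2\ell/(d+1)$. If $u\ge1$, the claimed bound exceeds one, so assume $u<1$. By Proposition 2, the ray meets another class at some $t\le1/(1-u)$ with probability at most $4\ell^2/(d+1)$.

Now fix $J$ and $j\ne J$, and take $w=v_j-v_J$. Meeting $K+w$ at some $t>1/(1-u)$ forces $S>u$. By Proposition 3(b) and (7), this has probability at most $8/(m(d+1))$. Sum over $j$, add the first part, and double. □

Formula (9) extends the two-cube estimate of [3], within a factor of two, to every convex body. It remains useful when the classes touch.

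### 4.4 The Error Probability

The error depends on how much length of foreign lines lies inside a class. Let $L=\mathbb E\|X-Y\|$, and let $E_t$ be the event $Z_t+v_J\in U\setminus K_J$.

**Proposition 4.** *In the convex model, let $0<T\le d/2$, $u=T/d$ and $t_0=1/(1-u)$. Then*
$$R\le2R^*+8T^2\Big(R^*+\frac{\ell T}d\Big)+\frac{2d}L\,I,\tag{10}$$
*where*
$$I=\mathbb E\int_1^\infty\|X-Y\|\,\mathbf 1_{E_t}\,\mathbf 1\{t>t_0\text{ or }\|X-Y\|>TL\}\,dt.$$

*Proof.* Let $x\in K_i$. The range $0\le r\le1$ in (1) gives
$$\Lambda_i(x)\ge\frac2d\,\mathbb E\|x-v_i-Y\|\ge\frac Ld,$$
where the last step is the triangle inequality.

By (6) with $u=0$, the query lies in two or more classes with probability at most $2R^*$. At every other query, bound the fraction in (3) by $(d/L)\sum_{j\ne i}\Lambda_j(x)$. Together with (2), this gives
$$R\le2R^*+\frac d{Lm}\sum_j\int_{U\setminus K_j}\Lambda_j=2R^*+\frac{2d}L\,\mathbb E\int_1^\infty\|X-Y\|\,\mathbf 1_{E_t}\,dt.$$
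We have $t_0-1\le2u$. By Proposition 2, the part of the last expectation with $t\le t_0$ and $\|X-Y\|\le TL$ is at most $TL\cdot2u\cdot(2R^*+2\ell u)$. The remaining part is $I$. □

**Theorem 2.** *In the convex model with non-overlapping classes,*
$$R\le C\,\frac{\ln^4m}{d}.$$

*Proof.* Take $T=C_1\ell$, with $C_1$ a large absolute constant. If $d<4$ or $T>d/2$, the claim holds for large $C$ because $R\le1$. Otherwise we apply Proposition 4 with $R^*=0$, and it remains to bound $I$.

Fix $J$ and $j\ne J$, and take $w=v_j-v_J$. Let $M$ be the largest distance from $Y$ to the chord of $K$ through $X$ parallel to $w$. Like $\Gamma$, it is a function of $\pi X$ and $Y$.

The points of this chord within $M/4$ of $Y$ form an interval of length at most $M/2$. If that interval is nonempty, the chord has length at least $3M/4$. Hence
$$\mathbb P(\|X-Y\|\ge M/4\mid\pi X,Y)\ge1/3.$$
Borell's lemma, applied to $(X,Y)$, now gives
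$$\mathbb P(M>aL)\le Ce^{-ca},\qquad\mathbb EM^4\le CL^4.\tag{11}$$

By Proposition 3(a), the ray can lie in $K+w$ only for $t\in[1,1/\Gamma]$, an interval of length $S/\Gamma$. By part (b), the conditional probability that it meets $K+w$ is at most $S$. A nonzero contribution to $I$ requires the event $B=\{S>u\}\cup\{M>TL\}$. So class $j$ contributes at most
$$\mathbb E\Big[M\,\frac{S^2}\Gamma\,\mathbf 1_B\Big]\le(\mathbb EM^4)^{1/4}\Big(\mathbb E\frac{S^4}{\Gamma^2}\Big)^{1/2}\mathbb P(B)^{1/4}\le\frac{CL}{d^2}\,e^{-cT}.$$
Here we used Hölder's inequality, (7), (8) and (11).

Choose $C_1$ so that $me^{-cT}\le1$. Summing over $j$ gives $I\le CL/d^2$. Then (10) yields $R\le8\ell T^3/d+C/d\le C\ell^4/d$. □

Thus the limiting error tends to zero whenever $\ln m=o(d^{1/4})$, uniformly over the convex body and the non-overlapping arrangement. The next theorem allows overlap.

**Theorem 3.** *In the convex model with arbitrary $v_1,\dots,v_m$,*
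$$R\le C\,R^*\ln^2\frac m{R^*}+C\,\frac{\ln^4(md)}d,$$
*where the first term is read as zero if $R^*=0$.*

*Proof.* Put $\varepsilon=\max\{R^*,1/d\}$ and $T=C_1\ln(m/\varepsilon)$. As before, the claim is trivial unless $d\ge4$ and $T\le d/2$.

By Borell's lemma, the part of $I$ with $t\le t_0$ is at most
$$2u\,\mathbb E\big[\|X-Y\|;\ \|X-Y\|>TL\big]\le C(L/d)\,e^{-cT}.$$
Given $Y$, the point $Z_t$ is uniform on a set of volume $t^d$, so $\mathbb P(E_t)\le mt^{-d}$. By the Cauchy–Schwarz inequality and $t_0\ge e^{T/d}$, the part with $t>t_0$ is at most
$$CL\sqrt m\int_{t_0}^\infty t^{-d/2}\,dt\le C(L/d)\sqrt m\,e^{-T/4}.$$
For large $C_1$ these estimates give $dI/L\le C\varepsilon$. Insert this in (10), and use both $T\le C_1\ln(m/R^*)$ and $T\le C_1\ln(md)$. □

## 5 Examples and Discussions

### 5.1 Blocks of Cubes

**Theorem 4.** *For all $d,m\ge2$ there are $m$ non-overlapping translates of $Q=[0,1]^d$ for which $P_{\rm tr}$ and $R$ are both at least $c\min\{1,\ln m/d\}$.*

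*Proof.* Let $k=\min\{d,\lfloor\log_2m\rfloor\}$. A *block* consists of the $2^k$ cubes $Q+v$ with $v\in\{0,1\}^k\times\{0\}^{d-k}$. Form $\lfloor m/2^k\rfloor$ disjoint translated blocks, and place the remaining cubes anywhere without overlap. At least half of the classes lie in blocks, and each of these shares $k$ facets with neighbors. By symmetry it suffices to study $Q$, with neighbors $Q+e_1,\dots,Q+e_k$.

The ray leaves $Q$ through each facet with probability $1/(2d)$. Hence $P_{\rm tr}\ge k/(4d)$.

To bound $R$, we first bound the intensity of the correct class from above. For $x\in Q$ and $Y$ uniform on $Q$, put
$$\psi(x)=d\,\mathbb E\int_0^2r^{d-1}\mathbf 1_Q\big(Y+r(x-Y)\big)\,dr.$$
Since $Q$ has diameter $\sqrt d$, its line intensity at $x$ is at most $2\psi(x)/\sqrt d$. We claim that, for $x$ uniform on $Q$ and every coordinate $a$,
$$\mathbb E\big[\sqrt{\psi(x)}\mid x_a\big]\le C.\tag{12}$$

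Let $\delta_b=\min\{x_b,1-x_b\}$. For $r\in(1,2]$ put $\theta=1-1/r$. Coordinate $b$ of $Y+r(x-Y)$ lies in $[0,1]$ with probability at most $\min\{1,\delta_b/\theta\}$. Also $r^{d-1}dr=(1-\theta)^{-d-1}d\theta$. Split $[0,1/2]$ at the points $\theta_i=i/d$ and discard coordinate $a$. This gives
$$\psi(x)\le C+C\sum_{1\le i\le d/2}\ \prod_{b\ne a}\frac{\min\{1,\delta_b/\theta_i\}}{1-\theta_i}.$$
The $\delta_b$ are independent and uniform on $[0,1/2]$. For $\theta\le1/2$,
$$\mathbb E\sqrt{\min\{1,\delta_b/\theta\}}=1-\tfrac23\theta,\qquad(1-\tfrac23\theta)^2\le(1-\theta)(1-\tfrac19\theta).$$
So the square root of the $i$-th term has mean at most $(1-\theta_i/9)^{(d-1)/2}\le e^{-i/36}$. Subadditivity of the square root proves (12).

Next suppose that $x_a\ge1-1/d$ for some $a\le k$, and let $Y'$ be uniform on $Q+e_a$. If $Y'_a\ge3/2$, then $Y'+r(x-Y')\in Q+e_a$ for $0\le r\le(1+2/d)^{-1}$. Given $Y'_a\ge3/2$, the mean of $\|x-Y'\|$ is at least $\sqrt d/4$, by comparison with the $\ell_1$ norm. By (1), this neighbor has intensity at least $c/\sqrt d$ at $x$. The limiting error at $x$ is therefore at least $1/(1+C\psi(x))$.

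The event $A$ that $x_a\ge1-1/d$ for some $a\le k$ has probability $1-(1-1/d)^k\ge k/(2d)$. By (12) and Markov's inequality,
$$\mathbb P(A,\ \psi>s)\le\frac{Ck}{d\sqrt s},$$
which is at most $k/(4d)$ for a large absolute constant $s$. Hence $R\ge ck/d$. □

### 5.2 Classes of Different Shapes

**Proposition 5.** *In every dimension $d\ge2$ there are two non-overlapping boxes whose uniform distributions give $R\ge c$.*

*Proof.* Let $\delta=d^{-1/2}$, and take
$$K_1=[0,1]\times[0,\delta]^{d-1},\qquad K_2=[-d,0]\times[0,\delta]^{d-1}.$$
For $x\in K_1$, let $\tilde x\in Q$ be the corresponding point after rescaling the axes. The diameter of $K_1$ is at most $\sqrt2$, so (1) gives $\Lambda_1(x)\le C\psi(\tilde x)/(d\delta^{d-1})$.

Half of the points $Y\in K_2$ have $Y_1\le-d/2$. For these, $\|x-Y\|\ge d/2$, and $Y+r(x-Y)\in K_2$ for $0\le r\le(1+2/d)^{-1}$. Since $|K_2|=d\delta^{d-1}$, we obtain $\Lambda_2(x)\ge c/(d\delta^{d-1})$. Now (3) and (12) give $R\ge c$. □

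### 5.3 Translates of a Log-Concave Density

Bounds for convex bodies often extend to log-concave densities. Theorem 3 does not. Two well-separated translates can generate almost the same distribution of feature lines.

**Theorem 5.** *For each $d\ge2$ there are two translates of a log-concave density on $\mathbb R^d$ such that $R^*=1/(2d)$ and, as $d\to\infty$, $R\ge1/2-o(1)$.*

*Proof.* Write points as $(h,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $e=(1,0)$. With a normalizing constant $\beta$, put
$$f(h,y)=\beta e^{-h}\,\mathbf 1\{\|y\|\le h\}.$$
Let $v=\ln d$. For $\sigma=\pm1$ define
$$f_\sigma(h,y)=f(h-\sigma v,y)=\beta e^{\sigma v}e^{-h}\,\mathbf 1\{h-\|y\|\ge\sigma v\}.$$
The two classes have densities $f$ and $f_{+1}$. Their Bayes error is $\frac12\int\min\{f,f_{+1}\}=e^{-v}/2=1/(2d)$.

Let $X=(h_X,y_X)$ and $Y=(h_Y,y_Y)$ be independent with density $f$. Each height has the Gamma$(d)$ law, and given the height, $y$ is uniform in a ball of that radius. Put $\eta=d^{-1/3}$. Let $G$ be the event that

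- both heights lie within $\eta d$ of $d$;
- $\|y_X\|,\|y_Y\|\ge d/2$;
- the cosine of the angle between $y_X$ and $y_Y$ is at most $\eta/2$ in absolute value.

Standard tail bounds for the Gamma law and the sphere give $\mathbb P(G^c)\le Ce^{-cd^{1/3}}$.

Fix $\sigma$ and put $\varepsilon=(\sigma+3\eta)v/d$. Slide the two points along their common line:
$$X'=(1-\varepsilon)X+\varepsilon Y,\qquad Y'=\varepsilon X+(1-\varepsilon)Y.$$
Let $d$ be large. On $G$, the inequality $\sqrt{a^2+b}\le a+b/(2a)$ gives
$$\|y_{X'}\|\le(1-\varepsilon)\|y_X\|+|\varepsilon|\eta d+C\varepsilon^2d.$$
Therefore
$$h_{X'}-\|y_{X'}\|\ge\varepsilon d-2|\varepsilon|\eta d-C\varepsilon^2d\ge\sigma v,$$
and the same holds for $Y'$. So both new points lie in the support of $f_\sigma$.

The map $(X,Y)\mapsto(X',Y')$ preserves the sum of the heights. Its Jacobian is
$$(1-2\varepsilon)^d=(1+o(1))\,e^{-2\sigma v}.$$
It follows that the law of $(X',Y')$, restricted to $G$, has density at most $(1+o(1))\,f_\sigma\otimes f_\sigma$.

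Write $\Lambda=\Lambda_f$, and let $\Lambda^{\rm bad}$ be the density of the measure $A\mapsto\mathbb E[\mathrm{length}(\overline{XY}\cap A);G^c]$. Since the line is unchanged, (2) gives
$$\Lambda(x)-\Lambda^{\rm bad}(x)\le(1+o(1))\,\Lambda(x-\sigma ve)\quad\text{for almost every }x.\tag{13}$$

It remains to show that $\Lambda^{\rm bad}$ is negligible at a typical query. For $x$ in the support of $f$ and $1-1/d\le r\le1$, we have $f(Y+r(x-Y))\ge f(x)e^{-h_Y/d}$. For large $d$, with probability at least $1/2$ both $h_Y\le2d$ and $|h_Y-h_x|\ge1$ hold. Thus (1) gives $\Lambda(x)\ge cf(x)/d$.

A line meets the ball $\{\|x\|\le3d\}$ in length at most $6d$. For a query $x$ with density $f$, Markov's inequality therefore gives
$$\mathbb P\big(\Lambda^{\rm bad}(x)>\Lambda(x)/d\big)\le\mathbb P(\|x\|>3d)+Cd^2\cdot6d\,\mathbb P(G^c)=o(1).$$
By (13), with probability $1-o(1)$ we have $\Lambda(x-\sigma ve)\ge(1-o(1))\Lambda(x)$ for both signs $\sigma$.

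At a query $x$ of the first class, the correct and foreign intensities are $\Lambda(x)$ and $\Lambda(x-ve)$. At a query $x+ve$ of the second class, they are $\Lambda(x)$ and $\Lambda(x+ve)$. By (3), each class is misclassified with limiting probability at least $1/2-o(1)$. □

In this example the nearest neighbor rule has limiting error at most $1/d$ by [6], while NFL is asymptotically no better than a coin toss.

## 6 Conclusions

For equally likely classes that are uniform on non-overlapping translates of a convex body, high dimension does suppress extrapolation. The worst-case limiting error of NFL has order exactly $1/d$ for a fixed number of classes, and it grows at most polylogarithmically with that number. This confirms the explanation of Du and Chen for every convex shape, and for the error probability itself. Their conclusion fails for classes of different shapes and for general log-concave translates, so a large dimension alone does not make a correction for extrapolation unnecessary.

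Two questions remain. We expect, but have not proved, that $\min\{1,\ln m/d\}$ is the true worst-case order in Theorems 1 and 2. Also, our error bounds concern the limit $n\to\infty$ at fixed $d$. Bounds for a finite sample would be of practical interest.
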